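# Exponentially large Hessians in the optimal control of an anisotropic Allen–Cahn equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blank and Meisinger proved that the time-discrete reduced cost functional for a smoothed anisotropic Allen–Cahn equation is Fréchet differentiable on $L^2$. They minimized it by a Newton method with a formally derived Hessian. We study how far their theorem extends to second order, for the double-well potential, a bounded target, small time steps $\tau$ and their regularized $l_1$-norm with parameter $\kappa\le 1/100$.

In two dimensions the Lipschitz constant of the gradient is at least $\exp(cR^2/\tau)$ on every ball of radius $R\ge C\sqrt{\tau\log(1/\tau)}$ centered in a fixed bounded set. On the square the Hessian exists, and the order $R^2/\tau$ of the exponent cannot be improved. In three dimensions the Hessian fails to exist at a generic control, already for fixed $\tau$. The same happens in $L^q$ for each $q\in[2,3)$ if $\kappa$ is small enough, whereas on the cube the Hessian exists for $q>3$. Finally, for smooth initial data, $\kappa\le10^{-5}$ and at least three time steps, the three-dimensional semi-implicit scheme has a generically nondifferentiable control-to-state operator.

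## 1 Introduction

This paper concerns second derivatives in the optimal control of the anisotropic Allen–Cahn equation
$$\varepsilon\partial_ty-\varepsilon\operatorname{div}A'(\nabla y)+\varepsilon^{-1}\psi'(y)=u$$
with natural boundary conditions, a phase field model for crystal growth. We work in the setting of Blank and Meisinger [4]. The anisotropy $A=A_0$ is replaced by the smooth function
$$A_\delta(p)=\tfrac12\Big(\sum_l\gamma_l^\delta(p)\Big)^2,\qquad \gamma_l^\delta(p)=\sqrt{p^TG_lp+\delta},$$
and time is discretized implicitly with step $\tau=T/N$. Put $\zeta(s)=s/\tau+\psi'(s)/\varepsilon^2$, and let $y=S(g)\in H^1(\Omega)$ solve
$$(A_\delta'(\nabla y),\nabla\varphi)+(\zeta(y),\varphi)=(g,\varphi)\qquad\forall\varphi\in H^1(\Omega).\tag{1.1}$$
The control space is $U_\tau=L^2(\Omega)^N$ with $\|u\|^2=\tau\sum_j\|u_j\|_2^2$. The states and the reduced cost are
$$y_j=S(g_j),\quad g_j=\frac{u_j}{\varepsilon}+\frac{y_{j-1}}{\tau},\qquad j_\tau(u)=\frac12\|y_N-y_\Omega\|_2^2+\frac{\lambda}{2\varepsilon}\|u\|^2.\tag{1.2}$$

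By [4, Section 2], $S:L^2\to H^1$ is Lipschitz continuous and Fréchet differentiable, with $z=S'(g)v$ determined by
$$(A_\delta''(\nabla y)\nabla z,\nabla\varphi)+(\zeta'(y)z,\varphi)=(v,\varphi)\qquad\forall\varphi\in H^1(\Omega).\tag{1.3}$$
Hence $j_\tau$ is Fréchet differentiable. Related first-order results are in [5, 16]. The Hessian used by the trust region Newton method of [4, Section 5] is derived formally. The iteration numbers reported there, in two dimensions, are nearly independent of the discretization.

The usual route to such mesh independence requires bounds on derivatives that are uniform in a neighborhood of the solution [2]. Second-order theory is available when the diffusion coefficient depends on the state [6, 7, 11]. For the gradient-dependent coefficient in (1.2) we know of no earlier result, positive or negative.

We show that uniform bounds fail badly in the norm of $U_\tau$, under the following hypotheses.

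**Assumptions 1.1.**

a. $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain, $y_0\in H^1(\Omega)$ and $y_\Omega\in L^\infty(\Omega)$. The numbers $T,\varepsilon,\lambda,\delta>0$ are fixed, $\psi(s)=\frac14(1-s^2)^2$, and $\tau\le\frac12\min\{1,\varepsilon^2\}$.

b. $G_l=\frac1d\big(\kappa I+(1-\kappa)e_le_l^T\big)$ for $l=1,\dots,d$, where $0<\kappa\le1/100$.

For $d=2$ and $\kappa=1/100$ this is the regularized $l_1$-norm used in the computations of [4]. The assumptions hold throughout. Constants $c,C>0$ may depend on the fixed data and on the exponents in use, but never on $\tau$ or on the parameters $k$ and $K$ introduced below. We write $\|\cdot\|_q$ for the $L^q$-norm.

Let us collect some standard facts. We have $A_\delta'(p)=M_\delta(p)p$ with $M_\delta=\sum_{l,m}(\gamma_m^\delta/\gamma_l^\delta)G_l$. Both $M_\delta$ and, by [4, Lemma 4.1], $A_\delta''$ are uniformly positive definite. They are $0$-homogeneous in $(p,\sqrt\delta)$, so their derivatives of order $i\ge0$ are bounded by $C(1+|p|)^{-i}$. At $p=0$ both equal $a_0I$, where $a_0=1+(d-1)\kappa$.

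Since $\zeta'\ge1$, Stampacchia's method and testing with approximations of the sign function give
$$\|S(g)\|_\infty\le C\|g\|_2,\qquad\|S(g)-S(\tilde g)\|_1\le\|g-\tilde g\|_1.\tag{1.4}$$
Difference quotients give, for $y=S(g)$ and $\Omega'\Subset\Omega$,
$$\|D^2y\|_{L^2(\Omega')}\le C(\|g-\zeta(y)\|_2+\|\nabla y\|_2).\tag{1.5}$$
Let $\mathcal E(y)=\int_\Omega\varepsilon(A_\delta(\nabla y)-A_\delta(0))+\varepsilon^{-1}\psi(y)$. Testing the scheme with $y_j-y_{j-1}$, and using convexity of $A_\delta$ and $\psi''\ge-1$, yields
$$\mathcal E(y_j)+\frac{\varepsilon}{2\tau}\|y_j-y_{j-1}\|_2^2\le\mathcal E(y_0)+\frac1\varepsilon\|u\|^2.\tag{1.6}$$

The formal Hessian contains a product of three gradients of solutions of (1.3). These solutions do not inherit the regularity (1.5) of the state. We make the coefficient $A_\delta''(\nabla y)$ imitate, on $k$ nested scales, the checkerboard examples of Piccinini and Spagnolo [15] and Kellogg [12]; see also Meyers [13]. Prescribing a gradient outside a small set is an elementary case of Alberti's theorem [1].

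In the plane the $k$ scales require a control of norm about $\sqrt{k\tau}$, while they amplify gradients exponentially in $k$. In three dimensions the cost stays bounded as $k\to\infty$. The controls so obtained are highly oscillatory. We do not claim that the solver of [4] encounters them.

The paper is organized as follows. Section 2 contains the construction. In Section 3 we deduce the exponential lower bound for $d=2$ and the nonexistence of the Hessian for $d=3$. Section 4 proves the corresponding positive results on the square and the cube. Section 5 treats the semi-implicit scheme, whose differentiability is left open in [4, Section 2].

## 2 Concentration of gradients for the regularized $l_1$-norm

In this section we construct pairs of nearby states for which the solutions of an associated elliptic equation are comparatively far apart. For $y\in H^1\cap L^\infty$ let $p=P[y]$ solve
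$$(\mathcal A(\nabla y)\nabla p,\nabla\varphi)+(\Phi(y,p),\varphi)=(b,\varphi)\qquad\forall\varphi\in H^1(\Omega)\tag{2.1}$$
in one of two cases:

- **(I)** $\mathcal A=A_\delta''$, $\Phi(y,p)=\zeta'(y)p-y$ and $b=-y_\Omega$.
- **(II)** $d=3$, $\mathcal A=M_\delta$, $\Phi(y,p)=\zeta(p)-y/\tau$ and $b\in L^\infty(\Omega)$.

Case (I) is the adjoint equation of the last time step. Case (II) is needed only in Section 5. In both cases $\partial_p\Phi\ge1$, so $\|P[y]\|_\infty\le\|b-\Phi(y,0)\|_\infty$.

Let $n=e_1$ if $d=2$ and $n=(1,-1,0)/\sqrt2$ if $d=3$. The words *even* and *odd* refer to the reflection $\mathsf R=I-2nn^T$, which satisfies $\mathcal A(\mathsf Rp)=\mathsf R\mathcal A(p)\mathsf R$. For a ball $B$ centered on $n^\perp$, let $B^+$ and $\partial^+B$ be the parts of $B$ and $\partial B$ where $x\cdot n>0$. If $z$ is odd and $C^1$ near $\partial B$, integration along a great circle gives
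$$|z(x)|\le\tfrac\pi2\max_{\partial B}|\nabla z|\;x\cdot n\qquad\text{on }\partial^+B.\tag{2.2}$$

We first define a piecewise constant coefficient $\hat a$ on $\{x\cdot n>0\}$. Its values lie in the closure of the range of $\mathcal A$. By homogeneity, this closure contains $A_0''(p)$ in case (I) and $M_0(p)$ in case (II), for all $p\ne0$.

We use linear coordinates $\xi$ in which $n$ points along the positive $\xi_1$-axis and $n^\perp=\{\xi_1=0\}$. Write $\xi'=(\xi_1,\xi_2)$. The quadrant $\xi_1,\xi_2>0$ is split into a sector $S_1$ adjacent to the $\xi_1$-axis and a second sector $S_2$. We put $\hat a=a_i$ for $\xi'\in S_i$ and extend $\hat a$ by reflection in $\xi_2$.

Let $a_i'$ be the upper left $2\times2$ block of $a_i$ in the coordinates $\xi$. Put $\sigma_i=\sqrt{\det a_i'}$, let $\omega_i$ be the opening angle of $(a_i')^{-1/2}S_i$, and define
$$\alpha_0=\Big(\frac{\sigma_2}{\sigma_1\omega_1\omega_2}\Big)^{1/2}.$$

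*The choice for $d=2$.* Take $\xi=x$, split the quadrant along the ray through $(2,1)$, and let
$$a_1=A_0''(e_2)=\tfrac12(1+\sqrt\kappa)\operatorname{diag}(\kappa^{-1/2}+\kappa,\;1+\sqrt\kappa),\qquad a_2=A_0''(1,1).$$
The mirror image of $a_2$ is $A_0''(1,-1)$. The eigenvalues of $a_2$ are $1+\kappa$ along $(1,1)$ and $4\kappa/(1+\kappa)$ across it, with ratio at least $25$. The diagonal entries of $a_1$ have ratio $\kappa^{-1/2}-1+\kappa^{1/2}\ge9$. Hence
$$\omega_1\ge\arctan\tfrac32>0.98,\qquad\omega_2\ge\arctan\tfrac53+\arctan5>2.4 .$$
Moreover $\det a_1\ge\frac14(\kappa^{-1/2}+3)\ge\frac{13}4$ and $\det a_2=4\kappa$, so $\sigma_2/\sigma_1<1/9$.

*The choice for $d=3$.* Let
$$a_1=A_0''(e_3)=M_0(e_3)=\tfrac13(1+2\sqrt\kappa)\operatorname{diag}(m,m,1+2\sqrt\kappa),\qquad m=\kappa^{-1/2}+\kappa^{1/2}+\kappa .$$
In case (I) let $a_2=A_0''(1,1,1)$. Its eigenvalue along $(1,1,1)$ is $1+2\kappa$, and on the orthogonal plane it is $3\kappa(2+\kappa)/(1+2\kappa)\le6\kappa$. In case (II) let $a_2=a_0I$.

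The vector $n$ is an eigenvector for the largest eigenvalue of $a_1$ and for the smallest of $a_2$. We can therefore choose $\xi$ so that $a_2$ becomes $I$ and $a_1$ becomes $\operatorname{diag}(\nu_1,\nu_2,\nu_3)$ with $\nu_1\ge\nu_2\ge\nu_3$. The Rayleigh quotient at $(1,1,-2)$ shows $\nu_2\ge\nu_1/3$.

Split the quadrant along its diagonal. Then $\omega_1\ge\omega_2=\pi/4$ and $\sigma_2/\sigma_1\le\sqrt3/\nu_1$. Here $\nu_1\ge\kappa^{-3/2}/18$ in case (I) and $\nu_1\ge\kappa^{-1/2}/3$ in case (II).

In all cases $\omega_1<\pi/2$, and
$$\alpha_0<\tfrac29\quad(d=2),\qquad\alpha_0<7.2\,\kappa^{3/4}\quad(d=3,\text{ I}),\qquad\alpha_0<3\kappa^{1/4}\quad(\text{II}).\tag{2.3}$$

Fix $\alpha\in(\alpha_0,1)$ and $\eta\in(0,\frac14]$. Let $s=0$ if $d=2$, and fix $s\in(0,1)$ if $d=3$. The first lemma provides one step of amplification.

**Lemma 2.1.** *There are $\rho\in(0,1)$ with $\rho^{-s}\in\mathbb N$, disjoint balls $B_{2\rho}(x_i)\subset B_\eta$, $i=1,\dots,\rho^{-s}$, centered on $n^\perp$, and an even $w\in C_c^\infty(B_\eta)$ vanishing on these balls, with the following property. Let $U$ solve*
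$$\operatorname{div}(\mathcal A(\nabla w)\nabla U)=0\quad\text{in }D=B_1^+\setminus\bigcup_i\overline{B_{\rho/2}(x_i)},$$
*with $U=x\cdot n$ on $\partial^+B_1$ and $U=0$ on the rest of $\partial D$. Then $U\ge2\rho^{\alpha-1}x\cdot n$ on each $\partial^+B_\rho(x_i)$.*

*Proof.* It suffices to obtain the factor $c\rho^{\alpha-1}$ for all small $\rho$ with $\rho^{-s}\in\mathbb N$, where $c$ is independent of $\rho$. Indeed, this can then be applied with a slightly smaller $\alpha$.

*Step 1: a subsolution.* On $S_i$ put $r=c_i|(a_i')^{-1/2}\xi'|$, with $c_i>0$ chosen to make $r$ continuous. Let $\theta$ be the angle from the $\xi_1$-axis, measured in each sector after applying $(a_i')^{-1/2}$. Extend $r$ evenly and $\theta$ oddly in $\xi_2$. Up to a constant factor, the bilinear form of $\hat a$ is
$$\int\big[\sigma\,(U_r\varphi_r+r^{-2}U_\theta\varphi_\theta)+\tilde\sigma\,U_{\xi_3}\varphi_{\xi_3}\big]\,r\,dr\,d\theta\,d\xi_3 .$$
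Here $\sigma=\sigma_i$ on $S_i$, and $\tilde\sigma$ is a positive step function of $\theta$. For $d=2$ everything involving $\xi_3$ is omitted.

Define $\omega\in(0,\frac{\pi}{2\alpha})$ by $\tan(\alpha\omega)\tan(\alpha\omega_1)=\sigma_2/\sigma_1$. Since $\alpha>\alpha_0$ and $\tan t\ge t$, we have $\omega<\omega_2$. Put
$$\phi(\theta)=\frac{\cos\alpha\theta}{\cos\alpha\omega_1}\quad(|\theta|\le\omega_1),\qquad\phi(\theta)=\frac{\sin\alpha(\omega_1+\omega-|\theta|)}{\sin\alpha\omega}\quad(\omega_1\le|\theta|\le\omega_1+\omega).$$
Both $\phi$ and $\sigma\phi'$ are continuous, so $(\sigma\phi')'=-\alpha^2\sigma\phi$.

Let $\varrho=C\rho$, with $C$ so large that $r<\varrho$ within distance $2\rho$ of $\{\xi'=0\}$. Fix $r_0>0$, put $L^2=r_0^2\max(\tilde\sigma/\sigma)$, and let
$$Z=\{\varrho<r<r_0,\ |\theta|<\omega_1+\omega,\ |\xi_3|<\pi L/2\}.$$
We take $r_0$ so small, independently of $\rho$, that $Z\subset B_{\eta/2}$. The function $\Lambda(r)=(r^\alpha-\varrho^\alpha)(r_0^2+r^2)$ satisfies
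$$\Lambda''+\Lambda'/r-\alpha^2\Lambda/r^2\ge4(r^\alpha-\varrho^\alpha)\ge2\Lambda/r_0^2\qquad(\varrho<r<r_0).$$
Hence $\underline U=\Lambda(r)\phi(\theta)\cos(\xi_3/L)$ is a weak subsolution for $\hat a$ in $Z$. It vanishes on $\partial Z$ except on the face $r=r_0$. That face is a compact subset of $B_1^+$ and does not depend on $\rho$.

*Step 2: the piecewise constant problem.* For $d=2$ let $x_1=0$. For $d=3$ place the $x_i$ on $\{\xi'=0,\ |\xi_3|\le L\}$ at mutual distances greater than $4\rho$. This is possible for small $\rho$ because $s<1$.

Let $\hat U$ solve the boundary value problem of the lemma with coefficient $\hat a$ in $E=B_\eta^+\cap\{r>\varrho\}$ and $a_0I$ elsewhere. Then $\hat U\ge0$. Comparison with a fixed harmonic function in $B_1^+\setminus B_{1/4}$ gives $\hat U(n/2)\ge c$. By Harnack's inequality [10, Theorem 8.20], $\hat U\ge c$ on the face $r=r_0$. Thus $\hat U\ge c\,\underline U$ in $Z$.

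In particular $\hat U\ge c\rho^\alpha$ at the point $x_i+tn$ where $r=2\varrho$, and there $2\rho\le t\le C\rho$. A Harnack chain of bounded length gives $\hat U(x_i+\rho n)\ge c\rho^\alpha$. In the half shell $B_{2\rho}(x_i)^+\setminus B_{\rho/2}(x_i)$ the function $\hat U$ is nonnegative and harmonic. Harnack's inequality and Hopf's lemma, scaled to this half shell, yield $\hat U\ge c\rho^{\alpha-1}x\cdot n$ on $\partial^+B_\rho(x_i)$.

*Step 3: realization by a gradient.* Keep $\rho$ fixed. On each of the finitely many open pieces of $E$ where $\hat a$ is constant, choose vectors $p_j$ with $\mathcal A(p_j)\to\hat a$. Multiply $p_j\cdot x$ by a cutoff supported in the piece and equal to one on the $j$-th set of an exhaustion. Summing and reflecting evenly gives $w_j\in C_c^\infty(B_\eta)$ such that $\mathcal A(\nabla w_j)$ converges almost everywhere in $D$ to the coefficient of Step 2.

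The corresponding solutions $U_j$ converge to $\hat U$ in $H^1(D)$. Their odd extensions are harmonic in the shells, so they converge in $C^1$ near $\partial B_\rho(x_i)$. By (2.2), $w=w_j$ has the required property for large $j$. ∎

We now iterate. The only ball of generation $0$ is $B_1$. The children of a ball $B_h(x)$ are the balls $B_{\rho h}(x+hx_i)$. Thus generation $k$ consists of $\rho^{-sk}$ balls of radius $\rho^k$.

For $v\in C_c^\infty(B_\eta)$ let $v^{(k)}$ be the sum of $\rho^kv((\cdot-x)/\rho^k)$ over the centers $x$ of generation $k$. With an even $v$ to be chosen in the next lemma, put
$$W_k=\sum_{i<k}w^{(i)},\qquad V_k=v^{(k)},\qquad\beta=d-2-s+2\alpha .$$
All summands of $W_k+V_k$ have disjoint supports in $B_\eta$. Consequently both $\Psi=W_k$ and $\Psi=W_k+V_k$ satisfy
$$\|\Psi\|_{C^1}\le C,\qquad\|\Psi\|_{W^{2,q}}^q\le C\sum_{i=0}^k\rho^{i(d-s-q)},\tag{2.4}$$
and
$$\|V_k\|_\infty\le C\rho^k,\qquad\|V_k\|_{W^{2,1}}\le C\rho^{k(\beta+1-2\alpha)}.\tag{2.5}$$
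From now on $\chi\in C_c^\infty(B_1)$ is a radial cutoff with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$.

**Lemma 2.2.** *One can choose $v$ and $\vartheta>0$ such that the following holds for all $k\ge1$. Let $a=\mathcal A(\nabla W_k)$ and $\tilde a=\mathcal A(\nabla W_k+\nabla V_k)$. Let $z,\tilde z\in H^1(B_2)$ be odd solutions of*
$$-\operatorname{div}(a\nabla z)=F,\qquad-\operatorname{div}(\tilde a\nabla\tilde z)=\tilde F,\qquad|F|,|\tilde F|\le\vartheta,$$
*with $|\nabla z-n|\le\frac12$ and $|\nabla\tilde z-n|\le\frac12$ for $\frac12\le|x|\le1$. Then*
$$|\nabla z|\ge c\rho^{k(\alpha-1)}\quad\text{on }\operatorname{supp}V_k,\tag{2.6}$$
$$\|z-\tilde z\|_{L^1(B_1)}+\|F-\tilde F\|_{L^1(B_1)}\ge c\rho^{k\beta}.\tag{2.7}$$

*Proof.* Put $\mu_i=\frac15\rho^{i(\alpha-1)}$. We claim that $z\ge\mu_i\,x\cdot n$ on $\partial^+B$ for every ball $B$ of generation $i\le k$. For $i=0$ apply (2.2) to $z-x\cdot n$ and note that $1-\pi/4>1/5$.

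Suppose the claim holds for a ball $B$ of radius $h=\rho^i$ with $i<k$. Write $z=z_1+z_2$ in $B$, where $z_2\in H_0^1(B)$ solves the equation with right-hand side $F$. Both parts are odd, and $|z_2|\le C\vartheta h^2$ by [10, Theorem 8.16].

The maximum principle gives $z_1\ge0$ in $B^+$. On the rescaled copy of $D$ in $B$ the coefficient is that of Lemma 2.1. Comparison therefore gives $z_1\ge2\mu_{i+1}\,x\cdot n$ on $\partial^+B'$ for every child $B'$ of $B$. In the shell around $\partial B'$ the coefficient is $a_0I$, so $|\nabla z_2|\le C\vartheta h/\rho$ on $\partial B'$. By (2.2) the claim follows for $B'$ if $\vartheta$ is small, independently of $i$ and $k$.

Now let $B=B_h(\bar x)$ be of generation $k$, and decompose $z$ as before. Here $a=a_0I$, so $z_1$ is harmonic and $\nabla z_1(\bar x)=\mu n$ with $\mu\ge\mu_k$. After scaling to the unit ball, Poisson's formula shows that $\partial_nz_1(0)$ is a fixed multiple of $\int_{\partial^+B_1}z_1\,x\cdot n$. Since $z_1$ is odd and nonnegative on $\partial^+B_1$, the same integral bounds its second derivatives in $B_{1/2}$. Hence $|D^2z_1|\le C\mu/h$ in $B_{h/2}(\bar x)$. Also $|\nabla z_2|\le C\vartheta h$ there. For $\eta'\le\eta$ we obtain
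$$|\nabla z-\mu n|\le C(\eta'+\vartheta)\mu\qquad\text{in }B_{\eta'h}(\bar x).\tag{2.8}$$

The numbers $\gamma_l^0(n)$ are not all equal. By the Cauchy–Schwarz inequality,
$$\lim_{|t|\to\infty}\mathcal A(tn)n\cdot n=\Big(\sum_l\gamma_l^0(n)\Big)^2<d\sum_l\gamma_l^0(n)^2=a_0 .$$
Cutting off $t|x\cdot n|$ as in Step 3 above gives an even $v_0\in C_c^\infty(B_1)$ with $\int(a_0-\mathcal A(\nabla v_0)n\cdot n)>0$. Take $v=\eta'v_0(\cdot/\eta')$, and fix $\eta'$ and $\vartheta$ small. Then (2.8) gives (2.6). Summing over generation $k$, it also gives
$$\int(a-\tilde a)\nabla z\cdot\nabla z\ge c\rho^{-sk}\rho^{dk}\mu_k^2\ge c\rho^{k\beta}.\tag{2.9}$$

With $\hat z=\tilde z-z$ we have the pointwise identity
$$(a-\tilde a)\nabla z\cdot\nabla z+\tilde a\nabla\hat z\cdot\nabla\hat z=a\nabla z\cdot\nabla z+\tilde a\nabla\tilde z\cdot\nabla(\tilde z-2z).$$
Multiply by $\chi$, integrate, and use both equations. Since $a=\tilde a=a_0I$ outside $B_{1/4}$, the left side of (2.9) is at most
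$$\int\chi\big((F-\tilde F)z+\tilde F\hat z\big)-a_0\int\hat z\,\big(\nabla\tilde z\cdot\nabla\chi+\operatorname{div}(z\nabla\chi)\big).$$
The gradients are bounded on $\operatorname{supp}\nabla\chi$, and $|z|\le C$ in $B_1$ by the maximum principle. This proves (2.7). ∎

It remains to insert the construction into $\Omega$. Given a point $x_0$, write $[\Psi]_\ell=\ell\,\Psi((\cdot-x_0)/\ell)$. The anisotropy is invariant under signed permutations of the coordinates, so $n$ may be replaced by any of its images. For every $Q\in\mathbb R^d$, one of these images satisfies $Q\cdot n\ge|Q|/2$.

**Lemma 2.3.** *Let $\eta$ be small, depending only on $d$ and the ellipticity bounds of $\mathcal A$. Let $y^*\in H^1\cap L^\infty$, and let $K\ge2$ bound $1/\tau$, $\|y^*\|_\infty$ and $\|b\|_\infty$. Suppose that $y^*$ is constant on $B_{1/K}(x_0)\subset\Omega$ and that $Q=\nabla P[y^*](x_0)$ satisfies $|Q|\ge1/K$. Choose $n$ with $Q\cdot n\ge|Q|/2$, and let $\ell=K^{-C_1}$ with $C_1$ a sufficiently large constant. Then for all $k\ge1$ the functions*
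$$Y_k=y^*+[W_k]_\ell,\qquad\tilde Y_k=y^*+[W_k+V_k]_\ell$$
*satisfy*
$$\|P[Y_k]-P[\tilde Y_k]\|_1+\|Y_k-\tilde Y_k\|_1\ge K^{-C}\rho^{k\beta}.\tag{2.10}$$

*Proof.* Let $y$ be $Y_k$ or $\tilde Y_k$, and put $p=P[y]$ and $p^*=P[y^*]$. Both $p$ and $G=b-\Phi(y,p)$ are bounded by $K^C$, and likewise for $p^*$. Until the last sentence of the proof, the exponents $C$ do not depend on $C_1$.

In $B_{1/K}(x_0)$ we have $|\Delta p^*|\le K^C$. Interior estimates give $|\nabla p^*-Q|\le K^C\ell^{1/2}$ in $B_{2\ell}(x_0)$. Testing the difference of the equations with $p-p^*$ yields
$$\|\nabla(p-p^*)\|_2^2\le C_0\eta^d\ell^d|Q|^2+K^C\ell^{d+2}.$$
Here $C_0$ denotes constants depending only on $d$ and the ellipticity bounds.

For $\ell/4<|x-x_0|<2\ell$ we have $|\Delta(p-p^*)|\le K^C$. Hence
$$|\nabla p-Q|\le C_0\eta^{d/2}|Q|+K^C\ell^{1/2}\le|Q|/4\qquad\text{for }\ell/2\le|x-x_0|\le\ell,$$
if $\eta$ is small and $C_1$ is large.

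The normalized odd part
$$z(x)=\frac{p(x_0+\ell x)-p(x_0+\ell\mathsf Rx)}{2\ell\,Q\cdot n}\tag{2.11}$$
therefore satisfies $|\nabla z-n|\le\frac12$ for $\frac12\le|x|\le1$. It solves the corresponding equation of Lemma 2.2. The right-hand side is $\ell/(Q\cdot n)$ times the odd part of $G(x_0+\ell\,\cdot)$, and is bounded by $K^C\ell\le\vartheta$. Since $\Phi$ has Lipschitz constant at most $K^C$ on the relevant range, scaling back (2.7) gives (2.10). ∎

## 3 Lower bounds for the second derivative of the reduced cost functional

In this section we vary only the last control $u_N$. Up to the quadratic control cost, $j_\tau$ is then given by
$$f(g)=\tfrac12\|S(g)-y_\Omega\|_2^2,\qquad f'(g)=P[S(g)],$$
at $g=g_N$, with $P$ as in case (I). As a first step we remove the nondegeneracy hypothesis of Lemma 2.3.

**Lemma 3.1.** *Let $K\ge2$ bound $1/\tau$, $\|y^*\|_\infty$ and $\|y_\Omega\|_\infty$, and let $y^*\in H^1$ be constant on $B_{1/K}(x_0)\subset\Omega$. Fix a nonzero function $0\le\varphi\in C_c^\infty(B_{1/4})$, and let $\ell=K^{-C_2}$ with $C_2$ large. Then there are $t\in\{0,1,-1\}$ and a point $x'$ such that $y^t=y^*+t[\varphi]_\ell$ is constant on $B_{\ell/4}(x')$ and $|\nabla P[y^t](x')|\ge K^{-C}$.*

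*Proof.* Let $\bar y$ be the constant value of $y^*$, and put $p^t=P[y^t]$ and $\bar p=p^0(x_0)$. We work in $B=B_\ell(x_0)$. For $t=\pm1$ define
$$G=t[\varphi]_\ell-(\zeta'(y^t)-\zeta'(\bar y))\bar p=tb_1[\varphi]_\ell+b_2[\varphi]_\ell^2,$$
where $b_2=-3\bar p/\varepsilon^2$ and $b_1=1+2\bar yb_2$. Then $|b_1|+|b_2|\ge1/(4K)$. Choose $t$ with $tb_1b_2\ge0$. Thus $G$ has one sign and $\|G\|_1\ge c\ell^{d+2}/K$.

Let $\Sigma=\overline B\setminus B_{\ell/2}(x_0)$ and $m=\max_{\overline B}|\nabla p^0|+\max_\Sigma|\nabla p^t|$. It suffices to show $m\ge K^{-C}$.

Put $a=A_\delta''(\nabla y^t)$, $\mathcal L=-\operatorname{div}(a\nabla\,\cdot\,)+\zeta'(y^t)$ and $\hat p=p^t-p^0$. In $B$,
$$\mathcal L\hat p=G+\operatorname{div}\big((a-a_0I)\nabla p^0\big)-(\zeta'(y^t)-\zeta'(\bar y))(p^0-\bar p).\tag{3.1}$$
On $\Sigma$ this reads $\zeta'(\bar y)\hat p=a_0\Delta\hat p$, and there $|\nabla\hat p|\le m$. Testing with a nonnegative bump in $\Sigma$ bounds a weighted mean of $\hat p$ by $Cm/\ell$. Hence $|\hat p|\le Cm/\ell$ on $\Sigma$.

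Let $\mathcal L\xi=0$ in $B$ with $\xi=1$ on $\partial B$. Then $0\le1-\xi\le K^C\ell^2\le\frac12$ for large $C_2$, and $\|\nabla\xi\|_2\le K^C$. With $\chi_\ell=\chi((\cdot-x_0)/\ell)$ we have
$$\langle\mathcal L\hat p,\chi_\ell\xi\rangle=a_0\int_\Sigma(\xi\nabla\hat p-\hat p\nabla\xi)\cdot\nabla\chi_\ell .$$
Inserting (3.1) gives $\frac12\|G\|_1\le|\int G\xi|\le K^C\ell^{-2}m$. ∎

Next we pass from (2.10) to second derivatives. The point is that $f$ is stable under small $L^1$-perturbations, while $f'$ is much less so. Landau's classical interpolation argument then forces $f''$ to be large.

**Lemma 3.2.** *Let either $d=q=2$, or $d=3$, $2\le q<3$ and $30\kappa^{3/4}\le3-q$. Let $g^*\in L^q(\Omega)$, let $K\ge2$ bound $1/\tau$ and $\|g^*\|_2$, and suppose that $S(g^*)$ is constant on a ball of radius $1/K$ in $\Omega$. Then for $k\ge C\log K$ the Lipschitz constant of $f':L^q\to(L^q)'$ is at least $\exp(ck)$ on the ball around $g^*$ of radius*
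$$r_k=C\sqrt k\quad(d=2),\qquad r_k=CK^{1-3/q}\quad(d=3).$$

*Proof.* By (2.3) we can choose $\alpha>\alpha_0$ with $\alpha<\frac14$ if $d=2$, and with $4\alpha<s<3-q$ if $d=3$. In both cases $\beta<1-2\alpha$.

In view of (1.4), we may apply Lemma 3.1 and then Lemma 2.3, each time with $K$ replaced by a suitable power of $K$. Each modification adds a function $[\Psi]_\ell$ to a state $y$ that is constant near its support. The result solves (1.1) with the right-hand side changed by
$$-\operatorname{div}A_\delta'(\nabla[\Psi]_\ell)+\zeta(y+[\Psi]_\ell)-\zeta(y).$$
For large $C_1$ and $C_2$, this change has $L^r$-norm at most $C\ell^{d/r-1}\|\Psi\|_{W^{2,r}}$ for $r\ge1$.

Write $Y_k=S(g)$, $\tilde Y_k=S(\tilde g)$ and $h=\rho^k$. By (2.4), $g$ and $\tilde g$ lie within $r_k/2$ of $g^*$. By (2.5) and (2.10),
$$\|g-\tilde g\|_1\le Ch^{\beta+1-2\alpha},\qquad\|f'(g)-f'(\tilde g)\|_1\ge K^{-C}h^\beta-Ch^{\beta+1-2\alpha}.\tag{3.2}$$

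Fix $\beta'\in(\beta,1-2\alpha)$, and let $v=h^{\beta'}\operatorname{sign}(f'(g)-f'(\tilde g))$. For $k\ge C\log K$ we have $\|v\|_q<r_k/2$. By (1.4),
$$|f(g)-f(\tilde g)|+|f(g+v)-f(\tilde g+v)|\le C(K+k)\|g-\tilde g\|_1 .$$
Let $H$ be the Lipschitz constant in question. Taylor's formula at $g$ and at $\tilde g$ gives
$$h^{\beta'}\|f'(g)-f'(\tilde g)\|_1\le C(K+k)\|g-\tilde g\|_1+CHh^{2\beta'}.$$
With (3.2) this becomes
$$K^{-C}\le C(K+k)h^{1-2\alpha-\beta'}+CHh^{\beta'-\beta}.$$
Both exponents of $h=\rho^k$ are positive. Hence $H\ge\exp(ck)$ for $k\ge C\log K$. ∎

We can now prove the lower bound in the plane.

**Theorem 3.3.** *Let Assumptions 1.1 hold with $d=2$, and let $R_0>0$. There are $c,C>0$ independent of $\tau$ with the following property. If $\|u\|\le R_0$ and $R^2\ge C\tau\log(1/\tau)$, then the Lipschitz constant of $\nabla j_\tau$ on the ball of radius $R$ around $u$ in $U_\tau$ is at least*
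$$\exp(cR^2/\tau).$$

*Proof.* Let $y=y_N$ and $g=g_N$ belong to $u$, and fix a disc $\Omega'\Subset\Omega$. By (1.4)–(1.6),
$$\|y\|_{H^1}\le C,\qquad\|g\|_2+\|y\|_\infty+\|D^2y\|_{L^2(\Omega')}\le C/\tau .$$
By averaging, there is a disc $B=B_{c\tau}(x_0)\subset\Omega'$ with
$$\int_B|\nabla y|^2+\tau^2|D^2y|^2\le C\tau^2 .$$

Let $\bar y$ be the mean of $y$ on $B$, and put $y^*=y+\chi((\cdot-x_0)/(c\tau))(\bar y-y)$. Poincaré's inequality gives $\|y^*-y\|_2\le C\tau^2$ and $\|D^2y^*\|_{L^2(B)}\le C$. Also $\zeta'\le C\tau^{-2}$ between the values of $y$ and $y^*$. Hence $y^*=S(g^*)$ with $\|g^*-g\|_2\le C$.

Lemma 3.2 applies with $K=C/\tau$. For $k\ge C\log(1/\tau)$, the Lipschitz constant of $f'$ is thus at least $\exp(ck)$ on the ball of radius $C_3\sqrt k$ around $g$.

Changing $g_N$ by $v$ amounts to changing the control by an element of norm $\varepsilon\sqrt\tau\|v\|_2$. We may therefore take $k=\lfloor R^2/(C_3^2\varepsilon^2\tau)\rfloor$. The Lipschitz constant of $\nabla j_\tau$ is then at least $\exp(ck)/(\varepsilon^2\tau)-\lambda/\varepsilon$, which proves the assertion. ∎

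Global minimizers of $j_\tau$ are bounded independently of $\tau$, since $j_\tau(0)\le C$. The theorem therefore applies to balls around them, even with radii that shrink like $\tau^\gamma$ for some $\gamma<\frac12$.

In three dimensions the radius in Lemma 3.2 does not depend on $k$. This has the following consequence.

**Theorem 3.4.** *Let Assumptions 1.1 hold with $d=3$, and fix $\tau$. Let $2\le q<3$ and $30\kappa^{3/4}\le3-q$, which for $q=2$ holds for all $\kappa\le1/100$. Then the derivative of $j_\tau:L^q(\Omega)^N\to\mathbb R$ is not Lipschitz continuous on any ball. The controls at which $j_\tau$ is twice Fréchet differentiable form a meager subset of $L^q(\Omega)^N$.*

*Proof.* Suppose the derivative is Lipschitz continuous on a ball. Since $y_{N-1}\in L^q$, the map $f'$ is then Lipschitz continuous on an open ball $\mathcal O\subset L^q$.

Choose $g\in\mathcal O\cap C_c^\infty(\Omega)$. By (1.4), (1.5), De Giorgi's theorem applied to the derivatives of $y=S(g)$, and Schauder theory, $y\in C^2(\Omega)$. For $x_0\in\Omega$ and small $r$ put
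$$y^*=y+\chi((\cdot-x_0)/r)\,(y(x_0)-y).$$
Then $|D^2y^*|\le C/r$ in $B_r(x_0)$, so $y^*=S(g^*)$ with $\|g^*-g\|_q=O(r^{3/q-1})$. Fix $r$ with $g^*\in\mathcal O$. For large $K$ the ball of Lemma 3.2 lies in $\mathcal O$, and $k\to\infty$ gives a contradiction.

The derivative $j_\tau'$ is continuous. Indeed, convergence of the controls implies that the coefficients of the adjoint equations converge boundedly in measure, so their solutions converge in $H^1$. Hence the sets
$$\{u:\ \|j_\tau'(u+v)-j_\tau'(u)\|\le m\|v\|\ \text{ whenever }\|v\|\le1/m\},\qquad m\in\mathbb N,$$
are closed, where the norms are those of $L^q(\Omega)^N$ and its dual. By the first part they have empty interior. Their union contains every point at which $j_\tau'$ is Fréchet differentiable. ∎

**Remark 3.5.** Discretization in space cannot restore uniform bounds. A Lipschitz constant $H$ for the derivative of $j$ on a ball is equivalent to
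$$|j(u+v+w)-j(u+v)-j(u+w)+j(u)|\le H\|v\|\|w\|$$
within that ball, and this inequality passes to pointwise limits. So if differentiable functionals converge pointwise to $j_\tau$, the lower limit of their Lipschitz constants obeys Theorem 3.3. In the setting of Theorem 3.4 it is infinite.

## 4 Existence of the second derivative and sharpness of the lower bounds

In this section $\Omega=(-1,1)^d$; the computations in [4] use this domain with $d=2$. Since $A_\delta$ is even in each variable, even reflection extends solutions of (1.1) and (1.3) to solutions on the torus $\mathbb T=(\mathbb R/4\mathbb Z)^d$. There difference quotients give
$$\|D^2y\|_2\le C\|g-\zeta(y)\|_2.\tag{4.1}$$

The following lemma is the counterpart of an estimate of Di Plinio, Green and Wick for the Beltrami equation [8, Lemma 2.3]. Like theirs, it rests on the Moser–Trudinger inequality. We include a direct proof.

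**Lemma 4.1.** *Let $d=2$, and let $a\in H^1(\mathbb T)$ be a symmetric matrix field with $\underline aI\le a\le\overline aI$, where $\underline a>0$. If $z\in H^1(\mathbb T)$ solves $-\operatorname{div}(a\nabla z)=F\in L^2(\mathbb T)$, then*
$$\|\nabla z\|_6\le C\exp(C\|\nabla a\|_2^2)\,\|F\|_2,\qquad C=C(\underline a,\overline a).$$

*Proof.* By mollification and scaling we may assume that $a$, $F$ and $z$ are smooth and that $\|F\|_2=1$. Diagonalizing $D^2z$ gives Bernstein's inequality, and with the equation we obtain
$$\frac{\underline a}{\overline a}|D^2z|^2+2\det D^2z\le\underline a^{-2}(a:D^2z)^2\le C(F^2+|\nabla a|^2|\nabla z|^2).$$
Divide by $1+|\nabla z|^2$ and integrate. The determinant term has integral zero, because it is the pullback under $\nabla z$ of an exact $2$-form on $\mathbb R^2$.

Thus $\omega=\log(1+|\nabla z|^2)$ satisfies $\|\nabla\omega\|_2^2\le C(1+\|\nabla a\|_2^2)$. Its mean $\bar\omega$ is bounded by the energy estimate. The Moser–Trudinger inequality [14], in the form $\int_{\mathbb T}\exp(3(\omega-\bar\omega))\le C\exp(C\|\nabla\omega\|_2^2)$, finishes the proof. ∎

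**Theorem 4.2.** *Let Assumptions 1.1 hold with $\Omega=(-1,1)^d$.*

1. *If $d=2$, then $j_\tau$ is twice Fréchet differentiable on $U_\tau$. For every $R_0>0$ there is $C$ independent of $\tau$ such that*
$$\|\nabla^2j_\tau(u)\|\le\tau^{-C}\exp\Big(C\,\frac{\mathcal E(y_0)+\|u\|^2}{\tau}\Big)\qquad\text{for }\|u\|\le R_0 .$$
2. *If $d=3$ and $q>3$, then $j_\tau$ is twice Fréchet differentiable on $L^q(\Omega)^N$.*

*Proof.* Let $q=2$ in the first case. In the second we may assume $q\le6$, so that $H^1\subset L^q$.

*Step 1.* We show that $\Gamma(g)=\|S'(g)\|_{\mathcal L(L^q,W^{1,6})}$ is bounded on bounded subsets of $L^q$. Let $y=S(g)$, $a=A_\delta''(\nabla y)$ and $z=S'(g)v$. Then
$$-\operatorname{div}(a\nabla z)=v-\zeta'(y)z,\qquad\|z\|_{H^1}\le C\|v\|_2 .$$
For $d=2$, Lemma 4.1 and (4.1) give
$$\Gamma(g)\le C\|\zeta'(y)\|_\infty\exp\big(C\|g-\zeta(y)\|_2^2\big).\tag{4.2}$$

For $d=3$ we have $-\operatorname{div}(a\nabla\partial_iy)=\partial_i(g-\zeta(y))$ on $\mathbb T$. As $q>3$, [10, Theorem 8.24] bounds $\nabla y$, and hence $a$, in a Hölder space. The $W^{1,6}$-estimate for equations with continuous coefficients [9, Chapter 7] applies to $z$, because $L^2\subset W^{-1,6}$.

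*Step 2.* Put $z=S'(g)v$ and $z_w=S'(g)w$. Let $\xi\in H^1$ solve (1.3) with right-hand side
$$-(A_\delta'''(\nabla y)[\nabla z_w,\nabla z],\nabla\varphi)-(\zeta''(y)z_wz,\varphi).$$
Then
$$\|\xi\|_{H^1}\le C(1+\|y\|_\infty)\Gamma(g)^2\|v\|_q\|w\|_q.\tag{4.3}$$
We claim that $\xi=S''(g)[v,w]$. Let $\|v\|_q=1$ and $t=\|w\|_q\le1$, and mark quantities at $g+w$ with a tilde. The $O$-terms below are uniform in $v$ and $w$.

By Step 1, $\|\tilde y-y\|_{W^{1,6}}=O(t)$. The energy estimate for (1.3) then gives $\|\tilde z-z\|_{H^1}=O(t)$. By interpolation, $\|\tilde z-z\|_{W^{1,3}}=O(t^{1/2})$. Integrating this bound along the segment from $g$ to $g+w$ yields $\|\tilde y-y-z_w\|_{W^{1,3}}=O(t^{3/2})$.

The function $\tilde z-z-\xi$ solves (1.3) with a right-hand side whose principal part is the divergence of
$$(\tilde a-a)\nabla(\tilde z-z)+\big(\tilde a-a-A_\delta'''(\nabla y)\nabla z_w\big)\nabla z .$$
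By Hölder's inequality with exponents $6$ and $3$, this field is $O(t^{3/2})$ in $L^2$. The zero-order part has the same form with $\zeta'$ in place of $A_\delta''$, and obeys the same bound. So $S:L^q\to H^1$ is twice Fréchet differentiable. By the chain rule, so is $j_\tau$.

*Step 3.* Let $d=2$ and $\|u\|\le R_0$. By (1.4) and (1.6), $\|y_j\|_\infty\le C/\tau$ for $j\ge1$, and
$$\|g_j-\zeta(y_j)\|_2^2=\Big\|\frac{u_j}\varepsilon-\frac{y_j-y_{j-1}}\tau-\frac{\psi'(y_j)}{\varepsilon^2}\Big\|_2^2\le C\,\frac{\mathcal E(y_0)+\|u\|^2}\tau+C .$$
By (4.2) and (4.3), each $\|S''(g_j)\|$ satisfies a bound of the asserted form.

With primes on $y_j$ and $g_j$ denoting derivatives with respect to $u$,
$$y_j'=S'(g_j)g_j',\qquad y_j''=S''(g_j)[g_j',g_j']+\tau^{-1}S'(g_j)y_{j-1}'' .$$
The operator $\tau^{-1}S'(g_j)$ has norm at most $(1-\tau/\varepsilon^2)^{-1}$ on $L^2$. Products of up to $N$ such operators are therefore bounded independently of $\tau$. It follows that $\|g_j'\|\le\tau^{-C}$ and $\|y_N''\|\le\tau^{-C}\max_j\|S''(g_j)\|$, which gives the estimate. ∎

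Let us compare the bounds on the square. For all data and every fixed $R>0$, Theorems 3.3 and 4.2 give
$$\log\sup_{\|v-u\|\le R}\|\nabla^2j_\tau(v)\|\asymp\frac1\tau\qquad(\tau\to0),$$
uniformly for $u$ in a bounded set.

For $y_0\equiv\pm1$ and $u=0$ we have $\mathcal E(y_0)=0$. The left side is then comparable to $R^2/\tau$ throughout the range $C\tau\log(1/\tau)\le R^2\le1$. So the dependence on $R$ in Theorem 3.3 is also optimal.

On the cube, Theorems 3.4 and 4.2 identify $q=3$ as the threshold for twice differentiability to hold for all $\kappa$. We leave the endpoint $q=3$ open.

## 5 Nondifferentiability for the semi-implicit scheme

In this section $A_\delta'(\nabla y_j)$ is replaced by $M_\delta(\nabla y_{j-1})\nabla y_j$, following Barrett, Garcke and Nürnberg [3]. The scheme reads
$$(M_\delta(\nabla y_{j-1})\nabla y_j,\nabla\varphi)+(\zeta(y_j),\varphi)=\Big(\frac{u_j}\varepsilon+\frac{y_{j-1}}\tau,\varphi\Big)\qquad\forall\varphi\in H^1(\Omega).\tag{5.1}$$
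Blank and Meisinger point out that their differentiability proof would require bounded gradients here. We show that the conclusion itself can fail.

**Theorem 5.1.** *Let Assumptions 1.1 hold with $d=3$, $\kappa\le10^{-5}$, $N\ge3$ and $y_0\in C^\infty(\overline\Omega)$. Then the map $U_\tau\to L^1(\Omega)$, $u\mapsto y_3$, defined by (5.1) is not Lipschitz continuous on any ball. It is Fréchet differentiable at most on a meager set.*

*Proof.* Suppose the map is Lipschitz continuous on an open ball $\mathcal O$. Choose a control in $\mathcal O\cap C_c^\infty(\Omega)^N$. Its states are bounded, and smooth in $\Omega$.

Fix $x_0\in\Omega$. As in the proof of Theorem 3.4, modify $y_1,y_2,y_3$ in $B_r(x_0)$ to functions $y_1^*,y_2^*,y_3^*$ such that, near $x_0$, the first two are constant and the third is affine with gradient $e_1$. Define $u_1^*,u_2^*,u_3^*$ by (5.1). They are bounded and differ from the old controls by $O(r^{1/2})$ in $L^2$. Fix $r$ so that the new control $u^*$ lies in $\mathcal O$.

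We use case (II) with $b=u_3^*/\varepsilon$, so that $P[y_2^*]=y_3^*$. By (2.3), $\alpha_0<\frac15$. Choose $\alpha\in(\alpha_0,\frac15)$ and $s<1$ such that
$$\beta=1-s+2\alpha<\tfrac12(1-\alpha).$$
Lemma 2.3 applies to $y^*=y_2^*$ for all large $K$. Let $z$ be the function (2.11) belonging to $Y_k$. The functions $\chi z$ and $\operatorname{div}(M_\delta(\nabla W_k)\nabla(\chi z))$ are bounded uniformly in $k$ and $K$.

For $i\in\{0,1\}$ and $t\in[0,1]$ prescribe the states
$$y_1=y_1^*+[W_k]_\ell,\qquad y_2^{i,t}=y_2^*+[W_k+iV_k+t\chi z]_\ell .$$
Let $u^{i,t}$ be the control whose first two components are determined by (5.1) and whose other components are those of $u^*$. Its third state is $y_3^{i,t}=P[y_2^{i,t}]$.

By (2.4) with $q=2$, we have $\|u^{i,t}-u^*\|\le C\ell^{1/2}$. Fix $K$ so large that all these controls lie in $\mathcal O$. From now on constants may depend on $K$, $\tau$ and $\mathcal O$. Since $\|u^{i,t}-u^{i,0}\|\le Ct$, the Lipschitz assumption gives
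$$\|y_3^{i,t}-y_3^{i,0}\|_1\le Ct,\qquad i=0,1.\tag{5.2}$$

Take $t=\rho^{k(1-\alpha)/2}$. By (2.6), $|\nabla y_2^{0,t}|\ge c/t$ on the support of $[V_k]_\ell$. Since $|\nabla V_k|\le C$ and $|M_\delta'(p)|\le C/|p|$, for large $k$ we obtain
$$\|M_\delta(\nabla y_2^{1,t})-M_\delta(\nabla y_2^{0,t})\|_\infty\le Ct .$$
The energy estimate and (2.5) give $\|y_3^{1,t}-y_3^{0,t}\|_{H^1}\le Ct$. Together with (5.2),
$$\|P[\tilde Y_k]-P[Y_k]\|_1=\|y_3^{1,0}-y_3^{0,0}\|_1\le C\rho^{k(1-\alpha)/2}.$$
By (2.10) and (2.5), the left side is at least $c\rho^{k\beta}-C\rho^k$. This is a contradiction for large $k$.

Finally, $u\mapsto y_j\in H^1$ is continuous, by induction on $j$ and dominated convergence. The Baire argument from Theorem 3.4 gives the last assertion. ∎
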